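# Risk Minimization under Time-Dependent Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the empirical expected shortfall of $N$ assets, observed on $T$ dates, when the whole covariance matrix of the returns changes with time. For conditionally Gaussian returns we prove a variational formula for the optimal cost and for the phase boundary beyond which no optimum exists. The $T$ covariance matrices may all be different and need not commute. We then determine all possible phase boundaries: they fill exactly the convex hull of the constant-covariance curve. As a consequence, there is a critical confidence level $\beta_+\approx0.57$. Above it no covariance dynamics in our class enlarges the feasible region. Below it, a common volatility with two values already does.

## I. Introduction

Portfolio selection in the sense of Markowitz [1] is carried out in practice on a finite time series, whose length $T$ is often comparable to the number $N$ of assets. For the expected shortfall (ES) at confidence level $\beta$, the empirical risk becomes unbounded below when $N/T$ exceeds a critical value [2]. Ciliberti, Kondor and Mézard computed this value, $r_0(\beta)$, by the replica method for independent standard Gaussian returns [3]. Ciliberti and Mézard [4] extended the computation to a volatility $\sigma_\tau$ that depends on time and is common to all assets. From a numerical evaluation of their formula, they suggested that volatility fluctuations preserve the transition and reduce the feasible region.

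Later work showed that the instability affects all coherent risk measures [5], mapped the estimation error by replicas [6], and related the transition to random geometry [7]. With a common volatility, the span of the $N$ time series is a uniformly random subspace, up to a rescaling of the dates. A sharp transition then follows from the conic theory of [8], which was extended to independent non-Gaussian entries in [9].

This symmetry is lost when assets have their own volatilities or when correlations move. Gordon's inequality [10] and its convex form [11] have been extended to models built from a fixed number of covariance matrices [12]. One covariance per observation has been treated for quadratic problems and for smooth regularized ones [13]. To our knowledge, none of these results gives the ES boundary for a general covariance path, or decides in which direction it moves.

We answer both questions. Theorem 1 gives the boundary and the optimal cost for a general path, and contains the formula of [4] as a special case. Theorem 2 shows that the boundary always lies between the convex minorant and the concave majorant of $r_0$, and that every point in between can be approached. The suggestion of [4] is therefore correct, far beyond its original model, for $\beta\ge\beta_+$. As a statement about all volatility laws, it fails for every $\beta<\beta_+$. The proof rests on the fact that portfolios produce only $e^{o(T)}$ distinguishable volatility profiles, however many covariance matrices there are.

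Section II fixes the model and the variational problem. Section III computes the minimal mean excess loss. Section IV applies this to the expected shortfall and derives the phase diagram. Section V concludes.

## II. The general setting

A portfolio is a vector $w\in\mathbb R^N$, with short positions allowed. The returns $x_1,\dots,x_T$ are independent, with $x_\tau\sim\mathcal N(0,\Sigma_\tau)$. If the covariances are random and independent of the Gaussian innovations, we condition on them. We assume that, for some positive definite $\Sigma_*$,
$$\Sigma_*\preceq\Sigma_\tau\preceq\kappa\Sigma_*\quad\text{for all }\tau,\qquad \kappa\le T^{c},\tag{1}$$
where $c>0$ is a small absolute constant. No stationarity is required. For example, take one lognormal volatility process per asset, with a fixed marginal law and any dependence, and time-dependent correlation matrices of bounded condition number. Then $\kappa=e^{O(\sqrt{\log T})}$ with probability tending to one.

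After a linear change of variables and a change of the unit of wealth, $\Sigma_*=I$ and the budget constraint reads $b\cdot w=1$ for a unit vector $b$. We write
$$r=N/T,\qquad\alpha=1-\beta,\qquad \langle a_\tau\rangle=\frac1T\sum_\tau a_\tau,\qquad\|w\|_\tau^2=w\cdot\Sigma_\tau w .$$
The letter $G$ denotes a standard normal variable, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. The basic quantity is the minimal mean excess loss
$$V(\omega,v)=\min_{b\cdot w=\omega}\big\langle[-v-x_\tau\cdot w]^+\big\rangle .$$

Its deterministic counterpart involves a volatility profile $\gamma\in(0,\infty)^T$ and multipliers $h\in[0,\infty)^T\setminus\{0\}$. Set
$$H=\langle h_\tau\Sigma_\tau\rangle,\qquad\Delta_\tau=\frac1T\operatorname{tr}(\Sigma_\tau H^{-1}),\qquad D(h,\gamma)=\langle h_\tau\gamma_\tau^2\rangle-\frac{\omega^2}{b\cdot H^{-1}b}.$$
Note that $\langle h_\tau\Delta_\tau\rangle=r$. With $M_\Delta(z)=\max_{0\le q\le1}(qz-\Delta q^2/2)$, define
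$$J(\gamma)=\sup_h\Big\{\big\langle\mathbb E\,M_{\Delta_\tau}(\gamma_\tau G-v)\big\rangle-\tfrac12D(h,\gamma)\Big\},\qquad\mathcal V(\omega,v)=\inf_\gamma J(\gamma).\tag{2}$$
For $S\succeq0$ we also use
$$\Gamma(S,\gamma)=\inf_h\tfrac12\Big[D(h,\gamma)+\tfrac1T\operatorname{tr}(SH^{-1})\Big].$$
If $S_q=\langle q_\tau^2\Sigma_\tau\rangle$, then $T^{-1}\operatorname{tr}(S_qH^{-1})=\langle q_\tau^2\Delta_\tau\rangle$. Exchanging two suprema gives, for every $z\in\mathbb R^T$,
$$\sup_{q\in[0,1]^T}\big\{\langle q_\tau z_\tau\rangle-\Gamma(S_q,\gamma)\big\}=\sup_h\big\{\langle M_{\Delta_\tau}(z_\tau)\rangle-\tfrac12D(h,\gamma)\big\}.\tag{3}$$

Below, "minimax" refers to Sion's theorem: infimum and supremum commute for a semicontinuous convex–concave function on two convex sets, one of which is compact.

## III. Comparison analysis: mean excess loss

**Proposition 1.** *Assume (1) and $r\le\frac12-\varepsilon$. For $T\ge T_0(\varepsilon)$ and each $(\omega,v)$, with probability at least $1-e^{-\sqrt T}$,*
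$$|V(\omega,v)-\mathcal V(\omega,v)|\le(|\omega|+|v|)\,T^{-1/9}.$$

*Proof.* Both $V$ and $\mathcal V$ are positively homogeneous in $(\omega,v)$, so we take $|\omega|+|v|=1$. Put $\eta=T^{-1/4}$. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le C_\varepsilon(\kappa\log T)^CY$ with $C$ absolute. It suffices to obtain an error $O^*(\sqrt\eta)$ and then choose $c$ small. An event is called *likely* if it fails with probability $O(e^{-2\sqrt T})$.

We use Gaussian concentration and a union bound in the following form. Given $\exp(O^*(\sqrt T))$ functions of a standard Gaussian vector, each $O^*(T^{-1/2})$-Lipschitz, it is likely that all of them are within $O^*(\eta)$ of their means.

**Step 1: a priori bounds.** Let
$$W(\gamma)=\{w:\ b\cdot w=\omega,\ \|w\|_\tau\le\gamma_\tau\ \text{for all }\tau\}.$$
We need a separation property.

(S) *If a closed convex subset $\mathcal C$ of $\{b\cdot w=\omega\}$ misses $W(\gamma)$, then some $h$ with $\langle h_\tau\rangle=1$ satisfies $w\cdot Hw>\langle h_\tau\gamma_\tau^2\rangle$ on $\mathcal C$.*

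Indeed, $\max_\tau(\|w\|_\tau^2-\gamma_\tau^2)$ is coercive and positive on $\mathcal C$, so its infimum there is positive. Minimax over the simplex of $h$ gives (S).

If $W(\gamma)$ is empty, (S) provides $h$ with $D<0$, and scaling $h$ gives $J(\gamma)=\infty$. Otherwise $D\ge0$ for all $h$. Letting $h\to0$ shows that $J\ge0$. The choice $\gamma_\tau=\sqrt\kappa$ then gives $0\le\mathcal V\le1+\sqrt\kappa$.

Let $f=\min([G]^+/K,1)$, with $K=K(\varepsilon)$ so large that
$$c_\varepsilon:=\mathbb E fG-\sqrt{(\tfrac12-\varepsilon)\,\mathbb E f^2}>0 .$$
Put $\gamma_*=\min_\tau\gamma_\tau$. In (2), take $h_\tau=\theta/\gamma_\tau^2$, and take $q=\gamma_*f/\gamma_\tau$ in the definition of $M$. This gives
$$J(\gamma)\ge\gamma_*\mathbb E fG-1-\frac{r\gamma_*^2\,\mathbb E f^2}{2\theta}-\frac\theta2 .$$
Optimizing over $\theta$,
$$J(\gamma)\ge c_\varepsilon\min_\tau\gamma_\tau-1.\tag{4}$$
We set $R=(5+2\sqrt\kappa)/c_\varepsilon$ and $W=\{w:b\cdot w=\omega,\ |w|\le R\}$.

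**Step 2: two coverings.** We claim the following.

(i) $W$ can be split into $\exp(O^*(\sqrt T))$ cells $W_i$, on each of which every $\|w\|_\tau^2$ varies by $O^*(\eta)$.

(ii) The set $\{\langle h_\tau\Sigma_\tau\rangle:h\ge0,\ \langle h_\tau\rangle\le1\}$ is covered by $\exp(O^*(\sqrt T))$ balls of operator-norm radius $\kappa\eta$.

For (i) we count the mistakes of an online algorithm, an idea of Zhang, using matrix exponential updates [14]. Let $A_\tau=\Sigma_\tau/\kappa$ and $|w|=1$. Start from $B=0$, and write $\rho=e^B/\operatorname{tr}e^B$. As long as some date $\tau$ and sign $s$ satisfy
$$s\,(w\cdot A_\tau w-\operatorname{tr}\rho A_\tau)>\eta,$$
add $s\eta A_\tau/2$ to $B$.

The potential $\log\operatorname{tr}e^B-w\cdot Bw$ is nonnegative and starts at $\log N$. By the Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$, an update increases $\log\operatorname{tr}e^B$ by at most $\frac{s\eta}2\operatorname{tr}\rho A_\tau+\frac{\eta^2}4$. The potential therefore drops by at least $\eta^2/4$.

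There are thus at most $4\eta^{-2}\log N$ updates, and at most $(2T+1)^{4\eta^{-2}\log N}$ possible final matrices $B$. The final $B$ determines every $w\cdot A_\tau w$ within $\eta$. Discretizing $|w|^2$ as well proves (i).

For (ii) we use Maurey's sampling argument. Draw $k$ independent matrices, equal to $A_\tau$ with probability $h_\tau/T$ and to zero with the remaining probability. By the matrix Hoeffding inequality [15], their average is farther than $\eta$ from its mean with probability at most $2Ne^{-k\eta^2/8}$. This is less than one for some $k\lesssim\sqrt T$. There are at most $(T+1)^k$ possible averages, which proves (ii).

By (ii), $[0,1]^T$ splits into $\exp(O^*(\sqrt T))$ cells $U_j$, on each of which $S_q$ is within $O^*(\eta)$ of one of its values $S_j$. We set $\gamma_\tau^i=\eta+\sup_{W_i}\|w\|_\tau$, so that $W_i\subset W(\gamma^i)$.

**Step 3: comparison on a pair of cells.** Let $P(w,q)=\langle q_\tau(-v-x_\tau\cdot w)\rangle$. Its maximum over $q\in[0,1]^T$ is the mean excess loss of $w$. Let $g\in\mathbb R^T$ and $z\in\mathbb R^N$ be independent standard Gaussian vectors, and put
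$$y_j=S_j^{1/2}z/\sqrt T,\qquad Y_{ij}=\sup_{q\in U_j}\langle q_\tau(\gamma^i_\tau g_\tau-v)\rangle-\sup_{w\in W_i}y_j\cdot w .$$
We show that it is likely that, for all $i,j$,
$$\inf_{W_i}\sup_{U_j}P\ge Y_{ij}-O^*(\sqrt\eta),\qquad\sup_{U_j}\inf_{W_i}P\le Y_{ij}+O^*(\sqrt\eta).\tag{5}$$

Fix $w_0\in W_i$ and a further independent standard normal $\zeta$. On $W_i\times U_j$ consider
$$X=-\sqrt T\langle q_\tau\,x_\tau\cdot w\rangle+\zeta\sqrt{w_0\cdot S_jw_0},\qquad \tilde X=\sqrt T\big(\langle q_\tau\gamma_\tau^ig_\tau\rangle-y_j\cdot w\big).$$
The covariance of $X$ minus that of $\tilde X$, at the points $(w,q)$ and $(w',q')$, is
$$\big\langle q_\tau q'_\tau\big(w\cdot\Sigma_\tau w'-(\gamma^i_\tau)^2\big)\big\rangle+w_0\cdot S_jw_0-w\cdot S_jw' .$$
At a cost $O^*(\eta)$ we may replace $S_j$ by $(S_q+S_{q'})/2$. At the same cost we may then replace both $(\gamma_\tau^i)^2$ and $\|w_0\|_\tau^2$ by $(\|w\|_\tau^2+\|w'\|_\tau^2)/2$. The difference of covariances becomes
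$$\tfrac14\big\langle(q_\tau-q'_\tau)^2\,\|w-w'\|_\tau^2\big\rangle+O^*(\eta).\tag{6}$$
The main term is nonnegative, and vanishes when $w=w'$ or $q=q'$. These are Gordon's conditions up to an error, which we control by Chatterjee's interpolation method [16].

Replace the two cells by $T^{-2}$-nets. Their log-cardinalities are $O^*(T)$, and the expected discretization error is $O^*(1)$. For an array $(\xi_{wq})$ put
$$F(\xi)=-\frac1\lambda\log\sum_w\Big(\sum_qe^{\lambda\xi_{wq}}\Big)^{-1}.$$
Then $F$ is within $O^*(T/\lambda)$ of $\min_w\max_q\xi_{wq}$. Direct differentiation shows that $\partial_{wq}\partial_{w'q'}F\ge0$ for $w\ne w'$, and that the absolute values of all second derivatives sum to at most $4\lambda$. Gaussian interpolation and (6) give
$$\mathbb E F(X+\mu)\ge\mathbb E F(\tilde X+\mu)-O^*(\lambda\eta)$$
for every deterministic array $\mu$.

Take $\mu_{wq}=-\sqrt T\,v\langle q_\tau\rangle$ and $\lambda=\sqrt{T/\eta}$, and divide by $\sqrt T$. The term in $\zeta$ is additive and centered, so we obtain the first inequality of (5) in expectation. Changing all signs and exchanging the roles of $w$ and $q$ gives the second. All quantities in (5) are $O^*(T^{-1/2})$-Lipschitz functions of standard Gaussian vectors, so concentration proves (5).

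**Step 4: the two terms of $Y_{ij}$.** First, it is likely that
$$\max_{w\in W(\gamma)}y_j\cdot w=\Gamma(S_q,\gamma)+O^*(\sqrt\eta)\tag{7}$$
for all $j$, all $q\in U_j$, and all $\gamma$ with $W(\gamma)\neq\emptyset$ and $\min_\tau\gamma_\tau\le 2R\sqrt\kappa$.

To see this, apply (S) to the sets $\{b\cdot w=\omega,\ y_j\cdot w\ge t\}$. It shows that the left side of (7) is the infimum, over $\langle h_\tau\rangle=1$, of the maximum of $y_j\cdot w$ on
$$\{b\cdot w=\omega,\ w\cdot Hw\le\langle h_\tau\gamma_\tau^2\rangle\}.$$
That maximum equals
$$\omega\,\frac{b\cdot H^{-1}y_j}{b\cdot H^{-1}b}+\sqrt{D}\,\Big(y_j\cdot H^{-1}y_j-\frac{(b\cdot H^{-1}y_j)^2}{b\cdot H^{-1}b}\Big)^{1/2}.$$
On the other hand, optimizing the scale of $h$ shows that $\Gamma(S_q,\gamma)$ is the infimum of $\sqrt D\,(T^{-1}\operatorname{tr}S_qH^{-1})^{1/2}$ over the same $h$.

Here $I\preceq H\preceq\kappa I$. The tail bounds for Gaussian linear and quadratic forms, applied on a net of matrices $H$ given by (ii), make it likely that
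$$|y_j|\lesssim1,\qquad b\cdot H^{-1}y_j\lesssim\eta,\qquad y_j\cdot H^{-1}y_j-T^{-1}\operatorname{tr}S_qH^{-1}\lesssim\eta .$$
These bounds extend to all $H$, because $\|H^{-1}-H'^{-1}\|\le\|H-H'\|$.

Discard the term proportional to $\omega$, which is $O^*(\eta)$. In both infima, the factor multiplying $\sqrt D$ varies with $h$ by a ratio of at most $\sqrt\kappa$. For the random factor this holds because its square is $\sup_{w\perp b}(y_j\cdot w)^2/(w\cdot Hw)$. An $h$ supported on one date achieves $D\le\min_\tau\gamma_\tau^2\lesssim1$. Both infima can therefore be restricted to $D\lesssim1$, and (7) follows.

Second, it is likely that, for all $i$ and all $h$,
$$\langle M_{\Delta_\tau}(\gamma_\tau^ig_\tau-v)\rangle=\langle\mathbb E M_{\Delta_\tau}(\gamma_\tau^iG-v)\rangle+O^*(\eta).\tag{8}$$
For fixed $i$ and $h$, the left side is $O^*(T^{-1/2})$-Lipschitz in $g$. To discretize $h$, write $\Delta_\tau=\nu\hat\Delta_\tau$, where
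$$\nu=r/\langle h_\tau\rangle,\qquad \hat H=H/\langle h_\tau\rangle,\qquad\hat\Delta_\tau=N^{-1}\operatorname{tr}\Sigma_\tau\hat H^{-1}\in[1/\kappa,\kappa].$$
Use (ii) for $\hat H$, and a grid of step $\eta$ for $\log\nu\in[-\log T,\log T]$. Since $|\partial M_\Delta(z)/\partial\log\Delta|\le|z|/2$, the error is $O^*(\eta)$ on the likely event $\langle g_\tau^2\rangle\le2$. The remaining values of $\nu$ are covered by the bounds $|M_\Delta(z)-[z]^+|\le\Delta/2$ and $0\le M_\Delta(z)\le z^2/2\Delta$. This proves (8).

**Step 5: conclusion.** Let $w\in W_i$. Using (5), the inclusion $W_i\subset W(\gamma^i)$, and then (7), (3) and (8), we get
$$\max_qP(w,q)\ge\max_jY_{ij}-O^*(\sqrt\eta)\ge J(\gamma^i)-O^*(\sqrt\eta).$$
If $|w|=R$, then $\min_\tau\gamma^i_\tau\ge R$, and by (4) the right side exceeds $3+2\sqrt\kappa$. It is likely that the loss at $\omega b$ is at most $1+2\sqrt\kappa$. By convexity, the minimum defining $V$ is then attained in $W$. Hence $V\ge\mathcal V-O^*(\sqrt\eta)$.

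Conversely, choose $\gamma$ with $J(\gamma)\le\mathcal V+\eta$. By Step 1, $\min_\tau\gamma_\tau<R$ and $\emptyset\ne W(\gamma)\subset W$. For each $j$, let $W_{i}$, with $i=i(j)$, be the cell containing a maximizer of $y_j\cdot w$ on $W(\gamma)$. Then $\gamma_\tau^i\le\gamma_\tau+O^*(\sqrt\eta)$. By (7), (3) and (8),
$$Y_{ij}\le\sup_h\Big\{\langle\mathbb E M_{\Delta_\tau}(\gamma^i_\tau G-v)\rangle-\tfrac12D(h,\gamma)\Big\}+O^*(\sqrt\eta)\le J(\gamma)+O^*(\sqrt\eta).$$
The last step uses that $t\mapsto\mathbb E M_\Delta(tG-v)$ is nondecreasing and 1-Lipschitz on $t\ge0$. Finally, minimax and (5) give
$$V\le\max_q\min_{w\in W}P\le\max_jY_{i(j)j}+O^*(\sqrt\eta)\le\mathcal V+O^*(\sqrt\eta).\qquad\blacksquare$$

## IV. Expected shortfall

### A. The minimization problem

In the form given by Rockafellar and Uryasev [17],
$$\mathrm{ES}(w)=\min_v\Big\{v+\frac1\alpha\big\langle[-v-x_\tau\cdot w]^+\big\rangle\Big\}.$$
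The problem is *feasible* if ES is bounded below on $\{b\cdot w=1\}$. Being a linear program, it then has an optimum. Since ES is sublinear, feasibility means that $\mathrm{ES}\ge0$ on $b^\perp$. By homogeneity this is the condition
$$V(0,-1)\ge1-\beta.\tag{9}$$
Linear programming duality gives
$$V(0,-1)=\max\Big\{\langle q_\tau\rangle:\ q\in[0,1]^T,\ \sum_\tau q_\tau x_\tau\in\mathbb Rb\Big\}.\tag{10}$$
This is the zonoid depth [18] of the origin among the returns projected on $b^\perp$. We define the critical level of the covariance path by
$$\beta_c=1-\mathcal V(0,-1).$$

**Theorem 1.** *Fix $\beta\in(0,1)$ and $\varepsilon>0$. Assume (1) and $r\le\frac12-\varepsilon$. The following hold with probability tending to one as $T\to\infty$, uniformly over covariance paths.*

*(a) The problem is feasible if $\beta>\beta_c+T^{-1/9}$, and infeasible if $\beta<\beta_c-T^{-1/9}$.*

*(b) If $\beta\ge\beta_c+\varepsilon$, then*
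$$\min_{b\cdot w=1}\mathrm{ES}(w)=\min_v\Big\{v+\frac{\mathcal V(1,v)}{1-\beta}\Big\}+O(T^{-1/10}).$$

*Proof.* Part (a) is Proposition 1 combined with (9).

For (b), it is likely that for all $v<0$,
$$V(1,v)\ge|v|\,V(0,-1)-2\sqrt\kappa .$$
By Proposition 1, $V(0,-1)\ge\alpha+\varepsilon/2$ with probability tending to one. Applying the proposition at each single $v<0$ then gives the deterministic bound $\mathcal V(1,v)\ge|v|(\alpha+\varepsilon/4)-3\sqrt\kappa$.

Both $V(1,v)$ and $\mathcal V(1,v)$ are nonnegative, are $O(\sqrt\kappa)$ at $v=0$, and are 1-Lipschitz in $v$. Both minimizations over $v$ can thus be restricted to $|v|=O(\sqrt\kappa)$. Apply Proposition 1 on a grid of step $1/T$ in this interval, and take $c\le1/45$. ∎

The restriction on $r$ loses nothing: Corollary 1 below shows that, for small $\varepsilon$, the problem is infeasible when $r>\frac12-\varepsilon$.

For a common volatility, $\Sigma_\tau=\sigma_\tau^2I$, write $H=(r/\Delta)I$. The supremum over $h$ at fixed $\Delta$ selects $\min_\tau\gamma_\tau/\sigma_\tau$, so the best profiles are proportional to $\sigma$. Hence
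$$\mathcal V(1,v)=\inf_{Q\ge1}\sup_{\Delta>0}\Big\{\big\langle\mathbb E M_{\sigma_\tau^2\Delta}(\sigma_\tau\sqrt Q\,G-v)\big\rangle-\frac{r(Q-1)}{2\Delta}\Big\}.$$
Add $\alpha v$, divide by $r$, and substitute $Q=q_0\Delta^2$ and $v\to v\Delta$. The result is the replica functional $1/(2\Delta)+\Delta\tilde\varepsilon$ of [4].

### B. The constant-covariance solution

For $0<\beta<1$ let
$$r_0(\beta)=\max\Big\{\frac{(\mathbb E qG)^2}{\mathbb E q^2}:\ q=q(G)\in[0,1],\ \mathbb E q=1-\beta\Big\},\tag{11}$$
and set $r_0(0)=0$, $r_0(1)=\frac12$. We always choose a maximizer with $\mathbb E qG\ge0$. We check after Lemma 2 that $r_0$ is the boundary for a constant covariance, that is, the curve of [3]. Its shape governs everything that follows.

**Lemma 1.** *The function $r_0$ is continuous and strictly increasing on $[0,1]$. Its derivative tends to zero at both ends. It is strictly convex up to a single point of $(0,1)$, and strictly concave after it.*

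*Proof.* The ratio in (11) is $\max_{s\ge0}(2s\,\mathbb E qG-s^2\mathbb E q^2)$. Introducing a multiplier for the constraint gives $r_0=\max_{s>0}\min_aL(s,a)$, with
$$L(s,a)=\mathbb E([G+a]^+)^2-\mathbb E([G+a-s]^+)^2-2\alpha sa .$$
We have $L_{ss}<0<L_{aa}$. The function $\min_aL$ tends to $0$ as $s\to0$, is positive for small $s$, and tends to $-\infty$ as $s\to\infty$. There is thus a unique saddle point. It is nondegenerate, hence smooth in $\beta$.

Put $u=s-a$ and $\ell(z)=\mathbb E[G-z]^+=\varphi(z)-z\bar\Phi(z)$. At the saddle point,
$$\ell(u)=\alpha a,\qquad\ell(-a)=\alpha(s+a),\qquad r_0=\Phi(u)-\Phi(-a),\qquad r_0'(\beta)=2\chi,\quad\chi:=sa.\tag{12}$$
In particular $a>0$ and $r_0'>0$. Also, $\alpha$ is the average of $\bar\Phi$ on $[-a,u]$, so $\bar\Phi(u)<\alpha<\Phi(a)$. Hence $a<\ell(u)/\bar\Phi(u)$ and $s<\varphi(u)/\bar\Phi(u)$, which gives
$$\chi<\frac{\varphi(u)\ell(u)}{\bar\Phi(u)^2}=1-\operatorname{Var}(G\mid G>u)<1.\tag{13}$$

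As $\beta\to0$, we have $a\to\infty$, $s<1/a\to0$ and $u\to-\infty$. So $r_0\to0$, and $\chi\to0$ by (13). As $\beta\to1$, we have $u\to\infty$ and $a\to0$. So $r_0\to\frac12$, and (12) gives $\chi\le(s+a)^2\ell(u)/\varphi(0)\to0$.

We now show that $\chi$ takes each value at most twice. Fix $\chi\in(0,1)$, and regard $a=\chi/s$ and $u=s-\chi/s$ as functions of $s>0$. By (12), distinct levels $\beta$ with this value of $\chi$ give distinct zeros of
$$E_0(s)=s^2\big[(s+a)\ell(u)-a\,\ell(-a)\big].$$
Two differentiations give, with $y=s^2$,
$$E_1:=\frac{E_0'(s)}{s^3}=\Big(\frac3s+\frac\chi{s^3}\Big)\varphi(u)-\frac{\chi}{s^3}\varphi(a)-4\bar\Phi(u),$$
$$E_2:=\frac{s^6E_1'(s)}{\varphi(u)}=(y+\chi)^3-3y(y+\chi)+\chi(3y-\chi^2)e^{y/2-\chi}.$$
We have $E_0(0+)=0$ and $E_1(\infty)=0$. By Rolle's theorem, three positive zeros of $E_0$ would produce three positive zeros $y_1,y_2,y_3$ of $E_2$.

Since $E_2(0)=\chi^3(1-e^{-\chi})>0$, the third divided difference of $E_2$ at $0,y_1,y_2,y_3$ would equal $-E_2(0)/(y_1y_2y_3)<0$. This is impossible, because
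$$\frac{d^3E_2}{dy^3}=6+\frac\chi8(18+3y-\chi^2)e^{y/2-\chi}>0 .$$
A positive continuous function that vanishes at both ends and takes each value at most twice is strictly increasing and then strictly decreasing. This applies to $r_0'=2\chi$. ∎

Let $r_-$ be the greatest convex minorant of $r_0$ on $[0,1]$, and $r_+$ its least concave majorant. By Lemma 1 there are unique $\beta_\pm\in(0,1)$ with
$$r_0(\beta_+)=\beta_+r_0'(\beta_+),\qquad\tfrac12-r_0(\beta_-)=(1-\beta_-)\,r_0'(\beta_-),$$
and
$$r_+(\beta)=\begin{cases}\beta\,r_0'(\beta_+),&\beta\le\beta_+,\\ r_0(\beta),&\beta\ge\beta_+,\end{cases}\qquad r_-(\beta)=\begin{cases}r_0(\beta),&\beta\le\beta_-,\\ \frac12-(1-\beta)\,r_0'(\beta_-),&\beta\ge\beta_-.\end{cases}$$
Both functions are continuous and strictly increasing. Moreover $r_+>r_0$ on $(0,\beta_+)$, and $r_-<r_0$ on $(\beta_-,1)$. Solving (12) numerically gives $\beta_+\approx0.57$, $\beta_-\approx0.09$ and $r_0'(\beta_-)\approx0.52$. No proof uses these values.

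### C. Results

In this subsection $(\omega,v)=(0,-1)$, and $q=(q_\tau)$ is a family of functions of $G$ with values in $[0,1]$. We write
$$p_\tau=\mathbb E q_\tau G,\qquad n_\tau=(\mathbb E q_\tau^2)^{1/2},\qquad S_q=\langle n_\tau^2\Sigma_\tau\rangle .$$
Lagrange duality, over $N\times N$ matrices $Z$, gives
$$\Gamma(S,\gamma)=\max\big\{T^{-1/2}\operatorname{tr}(S^{1/2}Z):\ \operatorname{tr}(Z^{\mathsf T}\Sigma_\tau Z)\le\gamma_\tau^2\ \text{for all }\tau\big\}.\tag{14}$$
Call $q$ *admissible* if $\langle\gamma_\tau p_\tau\rangle\ge\Gamma(S_q,\gamma)$ for all $\gamma$.

**Lemma 2.** *$1-\beta_c$ is the maximum of $\langle\mathbb E q_\tau\rangle$ over admissible $q$.*

*Proof.* As in (3),
$$J(\gamma)=\sup_q\big\{\langle\mathbb E q_\tau+\gamma_\tau p_\tau\rangle-\Gamma(S_q,\gamma)\big\}.\tag{15}$$
By (14), $\Gamma$ is concave and positively homogeneous in $\gamma$.

The constraints in (14) are invariant under right multiplication of $Z$ by orthogonal matrices. The trace can thus be replaced by the nuclear norm of $S_q^{1/2}Z$. This equals the nuclear norm of the matrix obtained by stacking the blocks $n_\tau\Sigma_\tau^{1/2}Z/\sqrt T$. It is convex in $n$ and even in each $n_\tau$, hence nondecreasing for $n_\tau\ge0$. Therefore $\Gamma(S_q,\gamma)$ is convex and $L^2$-continuous in $q$.

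The set of all $q$ is weakly compact, so minimax applies to (15). By homogeneity, $\inf_\gamma\{\langle\gamma_\tau p_\tau\rangle-\Gamma\}$ is $0$ for admissible $q$ and $-\infty$ otherwise. ∎

If $\Sigma_\tau=I$, then $\Gamma=\sqrt{r\langle n_\tau^2\rangle}\,\min_\tau\gamma_\tau$. Averaging the $q_\tau$ over the dates preserves admissibility, so Lemma 2 reduces to $r=r_0(\beta_c)$, as announced. For general paths the answer is the following.

**Theorem 2.** *(a) For every covariance path with $r<\frac12$,*
$$r_-(\beta_c)\le r\le r_+(\beta_c).$$
*(b) Let $r_-(\beta)\le r^*\le r_+(\beta)$ and $\delta>0$. For all large $T$ there are $N$ and a covariance path with $|\beta_c-\beta|+|N/T-r^*|\le\delta$. The path can be chosen to take only two values, both diagonal, with $\kappa$ independent of $T$.*

*Proof. Upper bound in (a).* Let $q$ be optimal in Lemma 2. If $q=0$, then $\beta_c=1$ and the bound holds. Otherwise $S_q$ is invertible. Take $Z=(TS_q)^{-1/2}$ and $\gamma_\tau^2=T^{-1}\operatorname{tr}\Sigma_\tau S_q^{-1}$ in (14). Then $\Gamma(S_q,\gamma)\ge r$ and $\langle\gamma_\tau^2n_\tau^2\rangle=r$. Admissibility and the Cauchy–Schwarz inequality give
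$$r\le\langle\gamma_\tau p_\tau\rangle\le\sqrt r\,\langle p_\tau^2/n_\tau^2\rangle^{1/2},$$
with $0/0=0$. By (11) and Jensen's inequality,
$$r\le\langle r_0(1-\mathbb E q_\tau)\rangle\le r_+(\beta_c).$$

*Lower bound in (a).* Taking $h_\tau$ proportional to $n_\tau^2$ in the definition of $\Gamma$ gives
$$\Gamma(S_q,\gamma)\le\sqrt{r\langle\gamma_\tau^2n_\tau^2\rangle}=\max\big\{\langle\rho_\tau\gamma_\tau n_\tau\rangle:\rho\ge0,\ \langle\rho_\tau^2\rangle\le r\big\}.$$
By (15) and minimax,
$$J(\gamma)\ge\min_\rho\sup_q\big\langle\mathbb E q_\tau+\gamma_\tau(p_\tau-\rho_\tau n_\tau)\big\rangle .$$
Given $\rho$, define $\beta_\tau$ by $r_0(\beta_\tau)=\min(\rho_\tau^2,\frac12)$. Let $q_\tau$ be a maximizer in (11) at level $\beta_\tau$, with $q_\tau=1-\beta_\tau$ if $\beta_\tau\in\{0,1\}$. Then $p_\tau=\rho_\tau n_\tau$, so the supremum is at least $1-\langle\beta_\tau\rangle$.

Jensen's inequality gives $r_-(\langle\beta_\tau\rangle)\le\langle r_0(\beta_\tau)\rangle\le r$. Hence $J(\gamma)\ge1-r_-^{-1}(r)$ for every $\gamma$, which means $r_-(\beta_c)\le r$.

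*Part (b).* The region between $r_-$ and $r_+$ is the convex hull of the graph of $r_0$. The graph is connected, so by Fenchel's refinement of Carathéodory's theorem every point of the region lies on a chord. After a small perturbation we may assume
$$(\beta,r^*)=\sum_{j=1,2}\pi_j\,(\beta_j,r_j),\qquad r_j=r_0(\beta_j),\qquad \beta_j,\pi_j\in(0,1),\qquad\pi_1+\pi_2=1 .$$
Split the dates into two regimes of sizes $\pi_jT$. Split the assets into two sectors of sizes $N_j=r_j\pi_jT$, with coordinate projections $P_j$. Rounding does not affect the strict inequalities below. In regime $j$ let
$$\Sigma_\tau=P_j+\theta P_{3-j},$$
so that $\kappa=1/\theta$. Note that $\beta_c$ is unchanged by a common rescaling of the $\Sigma_\tau$. Fix a small $\delta'>0$. We show that $|\beta_c-\beta|\le\delta'+o(1)$ when $\theta$ is small.

First let $q_\tau$, in regime $j$, be a maximizer in (11) at level $\beta_j+\delta'$. Its parameters satisfy $p_j>\sqrt{r_j}\,n_j$. Given $\gamma$, let $m_j$ be its minimum over regime $j$. Every $Z$ allowed in (14) has $\|P_jZ\|_F\le m_j$. Hence, for small $\theta$,
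$$\Gamma(S_q,\gamma)\le\sum_jm_j\sqrt{\pi_jr_j(\pi_jn_j^2+\theta)}\le\sum_jm_j\pi_jp_j\le\langle\gamma_\tau p_\tau\rangle .$$
So $q$ is admissible, and $\beta_c\le\beta+\delta'+o(1)$.

Conversely, let $q$ be admissible. Let $\bar\alpha_j$, $\bar p_j$ and $\bar n_j^2$ be the averages of $\mathbb E q_\tau$, $p_\tau$ and $n_\tau^2$ over regime $j$. Test admissibility with $Z=P_j/\sqrt{N_j}$, taking $\gamma_\tau=1$ in regime $j$ and $\gamma_\tau=\sqrt\theta$ elsewhere. This gives
$$\pi_j\bar p_j+\sqrt\theta\ge\pi_j\sqrt{r_j}\,\bar n_j .$$
Applying (11) to the average of the $q_\tau$ over regime $j$ gives $\bar p_j\le\sqrt{r_0(1-\bar\alpha_j)}\,\bar n_j$. Also $\bar n_j\ge\bar\alpha_j$. For small $\theta$, these three inequalities exclude $\bar\alpha_j\ge1-\beta_j+\delta'$. Hence $\beta_c\ge\beta-\delta'-o(1)$. ∎

We can now read off the phase diagram at a fixed confidence level.

**Corollary 1.** *Fix $\beta\in(0,1)$ and $\varepsilon>0$, and assume (1) on all but $o(T)$ dates. With probability tending to one, the problem is*

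- *feasible if $N/T\le r_-(\beta)-\varepsilon$;*
- *infeasible if $N/T\ge r_+(\beta)+\varepsilon$.*

*Neither bound can be improved. In particular, for $\beta\ge\beta_+$ the threshold never exceeds $r_0(\beta)$. For $\beta<\beta_+$, every ratio below $r_+(\beta)$, and hence some ratios above $r_0(\beta)$, is made feasible by a common volatility with two values.*

*Proof.* Deleting the exceptional dates can only decrease the sum $TV(0,-1)$. Proposition 1, Theorem 2(a) and (9) then give the first bound.

For the second, choose $r'$ with $r_+(\beta)<r'<\min(r_+(\beta)+\varepsilon,\frac12)$. Condition on the exceptional returns. Restrict $w$ to a subspace of dimension $\lfloor r'T\rfloor$ that is orthogonal to them and to $b$. This can only increase $V(0,-1)$, and the exceptional dates now contribute $o(1)$. The other returns, projected on the subspace, satisfy (1). Apply Proposition 1 and Theorem 2(a) there, with any unit budget vector.

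Optimality of both bounds follows from Theorems 2(b) and 1(a).

Finally, let $\beta<\beta_+$ and $r<r_+(\beta)$. Choose $\pi\in(0,1)$ with $\pi\beta_+<\beta$ and $\pi r_0(\beta_+)>r$. Let $\Sigma_\tau=I$ on a fraction $\pi$ of the dates, and $\Sigma_\tau=\theta I$ on the others. On the first set, let $q_\tau$ be a maximizer in (11) at level $\beta_+$, with parameters $p,n$. On the second, let $q_\tau=1$.

If $m$ is the minimum of $\gamma$ on the first set, then for small $\theta$,
$$\Gamma(S_q,\gamma)\le m\sqrt{r(\pi n^2+\theta)}\le m\pi p\le\langle\gamma_\tau p_\tau\rangle .$$
So $\beta_c\le\pi\beta_++o(1)<\beta$, and Theorem 1(a) applies. ∎

Because exceptional dates are allowed, the corollary covers every positive stationary common volatility that is independent of the innovations, with no moment condition. The same bounds also survive feedback from past returns, of the kind found in GARCH and leverage models.

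**Corollary 2.** *Let $x_\tau$ have law $\mathcal N(0,\Sigma_\tau)$ conditionally on the past, where $\Sigma_\tau$ is any function of the past returns and of independent randomness. Assume (1) with a deterministic $\Sigma_*$. Assume also either that $\Sigma_\tau$ belongs to a deterministic list of at most $T^{1/3}$ matrices, or that $\Sigma_\tau=\sigma_\tau^2\Sigma_*$. Then the two bounds of Corollary 1 hold.*

*Proof.* In the first case we use the stack construction familiar from bandit problems. Attach to each matrix in the list an independent sequence of Gaussian vectors with that covariance. At each date, read the next unused vector of the chosen matrix. This produces the correct law.

The quantity $V(0,-1)$ is symmetric in the dates, so it depends on the choices only through the number of times each matrix is used. For each deterministic vector of counts, the preceding proof fails with probability at most $e^{-\sqrt T}$. There are at most $(T+1)^{T^{1/3}}$ such vectors, so a union bound concludes.

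In the second case, round $\sigma_\tau$ to a power of $1+T^{-1/4}$. This leaves fewer than $T^{1/3}$ values. By (10), it changes $V(0,-1)$ by a factor $1+O(T^{-1/4})$. ∎

## V. Conclusions

The feasibility transition of the expected shortfall persists when the full covariance matrix changes with time, and formula (2) gives both its location and the optimal cost. The effect of the dynamics is controlled by the shape of a single curve: the attainable boundaries fill the convex hull of $r_0$.

At the confidence levels used in practice, fluctuations can only reduce the feasible region, and only slightly. At $\beta=0.975$, for instance, the threshold lies between about $0.487$ and $0.5$ in every model covered here. Below $\beta_+$ they can enlarge it, and below $\beta_-$ they can never reduce it.

Our proofs require centered, conditionally Gaussian returns. They do not treat unrestricted feedback of past returns on the whole covariance matrix.
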